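# What Is a Trained Model Worth? Unlearning Versus Retraining for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified machine unlearning is useful only if it costs less than retraining. Van Waerebeke et al. (2025) measured the saving by the *unlearning complexity ratio*, and built convex losses on which first-order methods save at most a constant factor at high accuracy. We show that, when cost is counted in data samples, such a barrier holds for every bounded loss, every training procedure and every oracle. The proofs turn unlearning algorithms into learning algorithms.

Suppose that a method removes a fraction $r_f$ of the data with an $(\epsilon,0)$ certificate, where $\epsilon=O(1)$, and reaches excess risk $e$ from $T_r$ retain samples and $T_f$ forget samples. Then $O(1+T_r+(T_f+\epsilon^2)/r_f^2)$ samples suffice to reach excess risk $O(e)$ from scratch. The constants do not depend on the loss or the size of the model, and the dependence on $r_f$ is optimal. The result extends to Gaussian-noise certificates. We also prove a reduction for arbitrary $(\epsilon,\delta)$, and show that exact unlearning without forget samples has ratio exactly one.

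## 1. Introduction

A model owner who must erase part of a training set can always retrain. Machine unlearning starts from the hope that this is wasteful: the trained model already knows almost everything about the retained data, so a short look at that data should be enough to correct it.

Van Waerebeke et al. (2025) made this hope quantitative. They compared the numbers $T^U_e$ and $T^S_e$ of stochastic gradients, or equivalently of samples, needed to reach excess risk $e$ by unlearning and by retraining. For strongly convex Lipschitz losses, they found an *inefficient regime* in which $T^U_e/T^S_e=\Omega(1)$.

Their lower bound leaves several ways out. It concerns a purpose-built loss, so other losses might behave better. It assumes that training keeps only the minimizer, so storing more might help. It also excludes higher-order methods and methods that use the forget data, two cases that its authors pose as open problems.

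We address these possibilities together. Fix any loss, and let training store anything. *How many fresh samples can the stored information replace, once the algorithm is required to forget?*

| Guarantee | Consequence of unlearning at excess risk $e$, for any loss in $[0,1]$ |
|---|---|
| Exact, with $T_f=0$ | $T^S_e\le T_r$ |
| $(\epsilon,0)$, with $\epsilon=O(1)$ | $T^S_{O(e)}=O\big(1+T_r+(T_f+\epsilon^2)/r_f^2\big)$ |
| Any $(\epsilon,\delta)$ | $T^S_{3e+4\delta}=O\big(T_r+T_f/(r_fe)+(1+\epsilon)/(r_fe^2)\big)$ |

**Contributions.**

- We prove universal exchange rates (Theorem 2). Up to constants, a retain sample is worth one training sample, a forget sample at most $r_f^{-2}$, and everything stored during training at most $1+(\epsilon/r_f)^2$. One scalar problem attains these rates (Proposition 1).
- We give a reduction for arbitrary $(\epsilon,\delta)$ (Theorem 3). For small $\delta$, it places every class of classifiers with VC dimension well above $(1+\epsilon)/r_f$ in the inefficient regime.
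- We show that an exact method without forget samples is itself a retraining algorithm (Theorem 1).

## 2. Related Work

**Certified Unlearning.** Certificates modelled on differential privacy go back to Ginart et al. (2019) and Guo et al. (2020). For convex losses, they can be obtained by combining noise with fine-tuning (Neel et al., 2021). Van Waerebeke et al. (2026) use forget gradients to obtain a ratio proportional to $r_f^2$ on smooth strongly convex losses.

**Comparisons to Retraining.** The closest result to ours is the lower bound of Van Waerebeke et al. (2025). Huang and Canonne (2023) relate unlearning without data access to private training for convex losses. Regehr et al. (2026) study optimal statistical rates for smooth strongly convex losses, with no limit on data access. Cheng et al. (2026) prove lower bounds under partial information for a ReLU example, and Radić et al. (2026) bound the memory of forget-only methods. Dolgova and Stich (2026) compare with retraining for methods whose certificate holds from any initialization. Our reductions apply to each loss separately and allow the method to depend on its training procedure.

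**Privacy and Generalization.** Stability and privacy are known to imply generalization (Shalev-Shwartz et al., 2010; Dwork et al., 2015), and private learning with public samples has related limits (Alon et al., 2019). These results do not give our bounds. An unlearning algorithm may overfit all the samples it reads, and its certificate holds only on average over those samples.

**Comparison Inequalities.** Our main proof uses the Bernoulli theorem of Bednorz and Latała (2014) and Talagrand's (1994) theorem on exponential processes. We also borrow the tensorization idea of Liu (2025), as used by van Handel (2025).

## 3. Problem Setup

**Notations.** The data space $\mathcal Z$ is countable, and no bound depends on its size. The model space $\Theta$ is any measurable space, and $\ell:\Theta\times\mathcal Z\to[0,1]$ is any measurable loss. For a finite measure $P$ on $\mathcal Z$, let
$$\mathcal L_P(\theta)=\sum_zP(z)\ell(\theta,z),\qquad \Phi(P)=\inf_\theta\mathcal L_P(\theta).$$
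The excess risk of $\theta$ under a distribution $P$ is $\mathcal L_P(\theta)-\Phi(P)$. The letter $e\in(0,1]$ always denotes an excess risk. Inequalities between vectors or measures are coordinatewise.

### 3.1 Learning and Unlearning Setups

Following Van Waerebeke et al. (2025), the training distribution is a mixture
$$\mathcal D=(1-r_f)\mathcal D_r+r_f\mathcal D_f$$
of a retain and a forget distribution. We fix $r_f\in(0,1/2]$.

An *unlearning algorithm* is a Markov kernel with three inputs: the distribution $\mathcal D$ itself, $T_r$ independent samples from $\mathcal D_r$, and $T_f$ independent samples from $\mathcal D_f$. It returns a model, whose law we denote by $\mathcal U(\mathcal D_r,\mathcal D_f)$.

Knowing $\mathcal D$, the algorithm can simulate any training procedure, with any checkpoints or stored statistics. It sees its samples in full, so it can evaluate derivatives of any order as often as it likes.

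### 3.2 Unlearning Guarantees

**Definition 1** (Van Waerebeke et al., 2025). An algorithm achieves *$(\epsilon,\delta)$-unlearning* if, for all $\mathcal D_r,\mathcal D_f,\mathcal D_f'$ and all events $A$,
$$\mathcal U(\mathcal D_r,\mathcal D_f)(A)\le\exp(\epsilon)\,\mathcal U(\mathcal D_r,\mathcal D_f')(A)+\delta .$$
It is *pure* if $\delta=0$, and *exact* if $\epsilon=\delta=0$.

**Definition 2** (after Bun and Steinke, 2016). An algorithm is *$\kappa$-concentrated* if, for all such triples and all $q>1$, the Rényi divergence of order $q$ between these two laws is at most $q/(2\kappa^2)$.

Adding Gaussian noise of $\kappa$ times the sensitivity and then fine-tuning on retain samples is $\kappa$-concentrated. An $(\epsilon,0)$ algorithm is $1/\epsilon$-concentrated. A $\kappa$-concentrated algorithm achieves $(\epsilon,\delta)$-unlearning for every $\delta\in(0,1)$, with $\epsilon=1/(2\kappa^2)+\sqrt{2\log(1/\delta)}/\kappa$ (Bun and Steinke, 2016).

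### 3.3 Minimax Complexities

An unlearning algorithm is *$e$-accurate* if its expected excess risk under $\mathcal D_r$ is at most $e$ for all $\mathcal D_r,\mathcal D_f$. For a given certificate, $T^U_e$ is the least $T_r$ among $e$-accurate algorithms with $T_f=0$.

Likewise, $T^S_e$ is the least number of samples with which a learner, given no other information, has expected excess risk at most $e$ under every distribution. Retraining is exact unlearning, so $T^U_e\le T^S_e$.

Here the loss is fixed and the worst case is over distributions. To take a worst case over a countable family of loss functions, let each data point be one of these functions.

## 4. Regimes of Unlearning Complexity

Theorems 1–3 hold for every loss. Their proofs are in the appendix.

### 4.1 Exact Unlearning

**Theorem 1 (Exact unlearning is retraining).** *Let $\mathcal U$ be exact, with $T_f=0$, and fix any distribution $H_0$ of full support. Giving the algorithm $H_0$ in place of $\mathcal D$ does not change its output law, for any $\mathcal D_r$. In particular, $T^U_e=T^S_e$ for exact unlearning.*

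The same program, started from a model trained on unrelated data, therefore solves the retraining problem. The reason is that its output probabilities are polynomials in $\mathcal D_r$, and the certificate forces these polynomials to agree on intervals.

### 4.2 Pure and Concentrated Unlearning

**Theorem 2 (Universal exchange rates).** *For every $b\ge1$ there is a constant $C$, depending only on $b$, with the following property. Let $\mathcal U$ be $e$-accurate and $\kappa$-concentrated, and let it achieve $(\epsilon,\delta)$-unlearning, where $\epsilon,1/\kappa\le b$. Put*
$$N=1+T_r+\frac{T_f+\kappa^{-2}}{r_f^2}+\frac{\epsilon}{r_f}.$$
*If $\delta\le r_fe/N^C$, then $T^S_{Ce}\le CN$. In particular, every $e$-accurate $(\epsilon,0)$ algorithm with $\epsilon\le b$ satisfies*
$$T^S_{Ce}\le C\Big(1+T_r+\frac{T_f+\epsilon^2}{r_f^2}\Big).$$

The proof has three steps.

1. The certificate forces the output law to react to changes in $\mathcal D_r$ about as slowly as that of an $N$-sample learner.
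2. A one-sided comparison inequality shows that such a rule captures only part of the gain available from fitting random weights on $O(N)$ points. An accurate rule must capture nearly all of this gain, so the gain is small.
3. It follows that running $\mathcal U$ on an empirical distribution of $O(N)$ points generalizes.

**Corollary 1 (Inefficient regime).** *Suppose that $T^S_e\le\Delta T^S_{Ce}$ and $T^S_e\ge2C\Delta(1+\epsilon^2/r_f^2)$ for some $\Delta\ge1$. Then every $e$-accurate $(\epsilon,0)$ algorithm with $\epsilon\le b$ has*
$$T_r+\frac{T_f}{r_f^2}\ge\frac{T^S_e}{2C\Delta}.$$
*In particular, $1/(2C\Delta)\le T^U_e/T^S_e\le1$.*

This is a rearrangement of Theorem 2. Its first condition holds with a constant $\Delta$, for small $e$, whenever $T^S_e$ grows as a power of $1/e$.

When $T^S_e=\Theta(e_0/e)$ and $\epsilon\ge r_f$, the second condition reads $e\lesssim r_f^2e_0/\epsilon^2$. This has the form of the boundary found by Van Waerebeke et al. (2025). Beyond it, forget samples can reduce the total cost by a factor of at most order $r_f^{-2}$.

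### 4.3 Approximate Unlearning

A single pair $(\epsilon,\delta)$ says little about very rare events, which the proof of Theorem 2 needs to control. A different argument covers this case.

**Theorem 3 (Arbitrary budgets).** *There is a universal constant $C$ such that every $e$-accurate $(\epsilon,\delta)$ algorithm satisfies*
$$T^S_{3e+4\delta}\le128\,T_r+C\Big(\frac{T_f}{r_fe}+\frac{1+\epsilon}{r_fe^2}\Big).$$

The certificate makes the forget points behave like a test set. The algorithm cannot tell them apart from the retain points that it has not read, so those behave like a test set too. A Pólya urn then controls overfitting to the points that it has read.

The additive term does not depend on the model, so it is negligible for large models. For example, binary classes of VC dimension $V$ have $T^S_e=\Theta(V/e^2)$ for small $e$ (Anthony and Bartlett, 1999). Substituting this gives the following.

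**Corollary 2 (Large models).** *There are universal constants $c,C>0$ such that $T^U_e/T^S_e\ge c$ for every binary class with the 0–1 loss and finite VC dimension $V\ge C(1+\epsilon)/r_f$, whenever $\delta\le e\le c$.*

### 4.4 Trivial and Efficient Regimes

Take $\ell(\theta,z)=(\theta-z)^2$, with $\theta\in[0,1]$ and $z\in\{0,1\}$. This is Bernoulli mean estimation, for which $T^S_e=\Theta(1/e)$ at small $e$.

**Proposition 1 (Tightness).** *For this loss and $0<\epsilon\le1$, there are $(\epsilon,0)$ algorithms with $T_r=0$ and excess risk at most*

*(a) $3r_f^2/\epsilon^2$, using no forget samples;*

*(b) $33r_f^2/(\epsilon^2T_f)$, using $T_f\ge1$ forget samples.*

Thus the term $\epsilon^2/r_f^2$ in Theorem 2 is necessary, and so is $T_f/r_f^2$ for constant $\epsilon$. Retraining shows that the term $T_r$ is necessary.

### 4.5 Discussion

Our complexities count samples. For strongly convex Lipschitz losses, stochastic gradient descent attains the minimax sample complexity with one gradient per sample, so the bounds also compare gradient counts. For non-convex losses, Theorems 2 and 3 leave room for a trained model to save search time.

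The number of samples is bounded in advance, and the request is revealed only through those samples. Some restriction of this kind is needed: an algorithm that stores the dataset and reads a complete deletion list needs no further data.

Accuracy is required for all distributions, so structural assumptions on the data may permit larger savings. We have not optimized the constants, which in Theorem 2 grow quickly with $b$.

## 5. Conclusion

For every bounded loss, a forgetting certificate limits how much data a trained model can replace, and the limit does not grow with the model. For pure certificates with $\epsilon=O(1)$, we determined this limit up to constants.

We do not know the optimal additive term under a single approximate guarantee $(\epsilon,\delta)$, where Theorem 3 is weaker than Theorem 2. Algorithms whose sample count is bounded only in expectation also remain to be understood.

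---

Throughout the appendix, $r=r_f$ and $\pi_P=\mathcal U(P,P)$.

## A. Upper Bounds

*Proof of Proposition 1.* Let $p$ and $q$ be the means of $\mathcal D_r$ and $\mathcal D_f$. The algorithm knows $h=(1-r)p+rq$. Both algorithms clip their output to $[0,1]$, which preserves the certificate and cannot increase the excess risk $(\theta-p)^2$.

(a) Add Laplace noise of scale $r/\epsilon$ to $h$. Changing $\mathcal D_f$ moves $h$ by at most $r$, which gives the certificate. The excess risk is at most $r^2+2r^2/\epsilon^2$.

(b) Let $\hat q$ be the mean of the forget samples. Add Laplace noise of scale $s=2r/((1-r)\epsilon\sqrt{T_f})$ to
$$\frac{h-r\hat q}{1-r}=p+\frac r{1-r}(q-\hat q).$$
Put $V=\sqrt{T_f}\,|q-\hat q|$, so that $\mathbb EV\le1/2$. The density before clipping, divided by the Laplace density centered at $p$, lies between $\mathbb E\exp(-\epsilon V/2)$ and $\mathbb E\exp(\epsilon V/2)$.

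The first quantity is at least $\exp(-\epsilon/4)$ by Jensen's inequality. The second is at most $\exp(\epsilon/4+\epsilon^2/32)$ by the bounded differences inequality. This gives the certificate. The excess risk is at most $r^2/T_f+2s^2\le33r^2/(\epsilon^2T_f)$. ∎

## B. Lower Bounds

### B.1 Proof of Theorem 1

Fix an event $A$. Let $g_H(P)$ be its probability when the algorithm receives $H$ and samples from $P$. The function $g_H$ is continuous in total variation and polynomial along segments. If $H\ge(1-r)P$, then $H=(1-r)P+rF$ for some distribution $F$, so exactness gives $g_H(P)=\pi_P(A)$.

Let $P$ have finite support, and put $P_t=(1-t)H_0+tP$. For $s\le t\le\min\{s+r,1\}$,
$$(1-r)P_t\le(1-r)P_s+rP .$$
Hence $t\mapsto\pi_{P_t}(A)$ is polynomial on every subinterval of length $r$, and therefore on $[0,1]$. For small $t$ we have $(1-r)P_t\le H_0$, so this polynomial is $g_{H_0}(P_t)$. Taking $t=1$ gives $\pi_P(A)=g_{H_0}(P)$.

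For general $P$, let $P^k$ be $P$ conditioned on the first $k$ points of $\mathcal Z$. For large $k$ we have $(1-r)P^k\le P$, so $g_{H_0}(P^k)=\pi_{P^k}(A)=g_P(P^k)$. Now let $k\to\infty$. ∎

### B.2 Proof of Theorem 2

Let $C_0\ge1$ be the universal constant of Lemma C.2, and set
$$\alpha=\frac{\exp(-2b)}{12},\qquad\sigma=\frac{\alpha}{8C_0},\qquad\delta'=\frac{6\delta}{r}.$$
Let $n$ be the least even integer above $C_1N$, where $C_1$ is large enough in terms of $b$. Unless stated otherwise, $C$ depends only on $b$ and may change from line to line.

#### Step 1: The output changes slowly with the retain distribution

**Lemma B.1.** *Let $A$ be any event.*

*(i) For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, if $P/2\le Q\le2P$,*
$$\pi_Q(A)\le\pi_P(A)^{1-\gamma}\exp\big(C_\gamma(b^2+N\chi^2(Q\|P))\big).$$

*(ii) If $P\ge(1-\tau)Q$, with $0\le\tau<1$, then*
$$\pi_P(A)\ge12\alpha(1-\tau)^{4N}\pi_Q(A)-\delta'.$$

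*Proof.* Assume $P\ne Q$, and let $d$ be their total variation distance. For an integer $J\ge2d/r$, define
$$P_j=P+\frac jJ(Q-P),\qquad F=\frac{|Q-P|}{2d},\qquad F'=F-\frac{1-r}{rJ}(Q-P).$$
Then $|F'/F-1|\le2d/(rJ)\le1$ on the support of $F$, so $F'$ is a distribution. The pairs $(P_j,F)$ and $(P_{j+1},F')$ have the same mixture. Consider the chain
$$\pi_{P_j},\qquad\mathcal U(P_j,F),\qquad\mathcal U(P_{j+1},F'),\qquad\pi_{P_{j+1}}.$$
The certificate controls the outer links. In the middle link, only the law of the samples changes.

(i) Take $J=\lceil2d/r\rceil$ and $q=3J/\gamma$. Write $\chi^2=\chi^2(Q\|P)$, and recall that $4d^2\le\chi^2$. By Hölder's inequality,
$$\nu'(A)\le\nu(A)^{1-1/q}\big(\mathbb E_\nu(d\nu'/d\nu)^q\big)^{1/q}.$$
Apply this to all $3J$ links. The final exponent of $\pi_P(A)$ is $(1-1/q)^{3J}\ge1-\gamma$. The logarithms of the other factors add up as follows.

- The outer links contribute at most $Jq/\kappa^2\le6(1+\chi^2/r^2)/(\gamma\kappa^2)$.
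- For a retain sample, $\zeta=P_{j+1}/P_j-1$ is centered under $P_j$, with $|\zeta|\le2/J$ and $\mathbb E\zeta^2\le2\chi^2/J^2$. Hence $\log\mathbb E(1+\zeta)^q\le q^2\exp(2q/J)\chi^2/J^2$. The total contribution is at most $(3/\gamma)\exp(6/\gamma)T_r\chi^2$.
- For a forget sample, Hoeffding's lemma gives $\log\mathbb E_F(F'/F)^q\le2q^2d^2/(rJ)^2$. The total contribution is at most $3T_f\chi^2/(2\gamma r^2)$.

(ii) Write $P=(1-\tau)Q+\tau Q'$, so that $d\le\tau$, and take $J=\lceil2\tau/r\rceil$. With $\tau_j=\tau(1-j/J)$, we have $P_{j+1}\le\frac{1-\tau_{j+1}}{1-\tau_j}P_j$. Multiplying the likelihood ratios along the chain gives
$$\pi_Q(A)\le\exp(2J\epsilon+2T_f\tau/r)\,(1-\tau)^{-T_r}\big(\pi_P(A)+2J\delta\big).$$
Conclude using $J\le1+2\tau/r$ and $\tau\le-\log(1-\tau)$. ∎

Now fix points $z_1,\dots,z_n$. For a nonzero $w\ge0$, let $P_w=\sum_iw_i\delta_{z_i}/\|w\|_1$ and $\pi_w=\pi_{P_w}$. If $w_i'=w_i(1+f_i)$ with $\|f\|_\infty\le1/3$, the normalizing factor lies in $[2/3,4/3]$, and therefore
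$$\tfrac12P_w\le P_{w'}\le2P_w,\qquad\chi^2(P_{w'}\|P_w)\le\frac94\sum_i\frac{w_if_i^2}{\|w\|_1}.\tag{1}$$
Repeated points can only decrease the divergence.

Let $\mathcal K$ be the closed convex hull of the vectors $l(\theta)=(\ell(\theta,z_i))_{i\le n}$, and let $l^*$ minimize $\langle\mathbf1,\cdot\rangle$ on $\mathcal K$. Define
$$a(\theta)=l(\theta)-l^*,\qquad\mathcal A=\mathcal K-l^*,\qquad\psi(w)=\min_{a\in\mathcal A}\langle w,a\rangle .$$
Then $\psi\le0$ and $\psi(\mathbf1)=0$. Moreover, $\langle w,a(\theta)\rangle-\psi(w)$ equals $\|w\|_1$ times the excess risk of $\theta$ under $P_w$.

Let $y$ have independent standard exponential coordinates, as in the Bayesian bootstrap (Rubin, 1981). The gain from fitting these weights is
$$G=-\mathbb E\psi(y)\ge0.$$

**Lemma B.2.** *If $x\le1-\alpha$ and $\|x\|_1\le8n$, then $\psi(\mathbf1-x)\ge-Cne(1+\|x\|_2^2)$.*

*Proof.* Assume $x\neq0$. Let $J=\lceil6\|x\|_2/\alpha\rceil$ and $w_j=\mathbf1-jx/J$ for $-1\le j\le J$. These vectors satisfy $w_j\ge\alpha$ and $\|w_j\|_1\le9n$.

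For $0\le j<J$, (1) gives $\chi^2(P_{w_{j+1}}\|P_{w_{j-1}})\le1/n$. Lemma B.1(i) then gives $\pi_{w_{j+1}}(A)\le C\pi_{w_{j-1}}(A)^{1/2}$ for all $A$. By accuracy and Markov's inequality, a model drawn from $\pi_{w_{j+1}}$ has excess risk at most $Ce$ under both distributions with positive probability. Evaluating at such a model,
$$2\psi(w_j)\le\psi(w_{j-1})+\psi(w_{j+1})+Cne .$$
Since $\psi(w_0)=0\ge\psi(w_{-1})$, summing twice gives $\psi(w_J)\ge-CJ^2ne$. ∎

#### Step 2: The gain from fitting random weights is small

Define
$$\mathsf h(x)=\sup_{\|v\|_\infty\le1}\big(\langle v,x\rangle-\|v\|_2^2\big)=\sum_i\phi(x_i),$$
where $\phi(t)=t^2/4$ for $|t|\le2$ and $\phi(t)=|t|-1$ otherwise. The function $\mathsf h$ is convex and 1-Lipschitz for $\|\cdot\|_1$.

Call a random vector $X$ *$k$-tame* if every event $A$ of positive probability satisfies
$$\mathsf h(\mathbb E[X\mid A])\le\log\frac1{\mathbb P(A)}+k .$$
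When $X$ is a function of a random model $\theta$, we consider only events determined by $\theta$. Tameness implies
$$\mathbb P\big(\langle v,X\rangle\ge\|v\|_2^2+s\big)\le\exp(k-s)\qquad\text{for }\|v\|_\infty\le1.\tag{2}$$

**Lemma B.3.** *Let $\theta$ be a random model, and let $X=X(\theta)$ satisfy $\|X\|_1\le2n$. Suppose that $X/\sigma$ is $k$-tame. Suppose also that, with probability at least $1-ke$, we have $X\le1-3\alpha$ and at most $k$ coordinates of $X$ exceed $\sigma$. Then, with $R=\mathbb E\langle\mathbf1,a(\theta)\rangle\ge0$,*
$$\mathbb E\langle X,a(\theta)\rangle\le\Big(1-\frac\alpha2\Big)R+\frac\alpha2G+C_{b,k}\,ne .$$

*Proof.* Let $\mathcal G$ be the event in the hypothesis. Replacing $X$ by $X1_{\mathcal G}$ changes the left side by at most $2kne$. Write
$$X1_{\mathcal G}=B+\sigma Y,\qquad B_i=X_i1_{\{X_i>\sigma\}}1_{\mathcal G}.$$
Then $B\le1-3\alpha$, $\|B\|_1\le k$ and $Y\le1$.

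For an event $A$ with $t=\mathbb P(\mathcal G\mid A)>0$, convexity gives
$$\mathsf h\big(\mathbb E[X1_{\mathcal G}/\sigma\mid A]\big)\le t\Big(\log\frac1{t\,\mathbb P(A)}+k\Big)\le\log\frac1{\mathbb P(A)}+k+1 .$$
The left side vanishes if $t=0$. Hence $Y$ is $(k+1+k/\sigma)$-tame.

Choose a finite partition of $\Theta$ on whose cells $a(\theta)$ varies by at most $e$ in each coordinate. Replace $B$, $Y$ and $a$ by their conditional means on the cells. This preserves $R$ and the properties above, keeps $a$ in $\mathcal A$, and changes the left side by at most $2ne$.

Split $Y=Y'+Y''$ by Lemma C.3. Lemma C.2, applied to $Y'/4$, gives
$$\mathbb E\langle\sigma Y',a\rangle\le4C_0\sigma(R+G)=\frac\alpha2(R+G).$$
Let $x=(B+\sigma Y'')/(1-\alpha)$. Since $1-3\alpha+\sigma\le(1-\alpha)^2$, we have $x\le1-\alpha$. Also $\|x\|_1\le6n/(1-\alpha)\le8n$ and $\mathbb E\|x\|_2^2\le C_{b,k}$. Lemma B.2 gives
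$$\mathbb E\langle x,a\rangle\le R-\mathbb E\psi(\mathbf1-x)\le R+C_{b,k}\,ne .$$
Multiply this by $1-\alpha$ and add the previous bound. ∎

**Lemma B.4.** *For all $z_1,\dots,z_n$, we have $G\le Cne$.*

*Proof.* Draw $\theta\sim\pi_y$. The vector $D=y/\|y\|_1$ is uniform on the simplex, and $\|y\|_1$ is independent of $(D,\theta)$. Let
$$X=\mathbb E[\mathbf1-y\mid\theta]=\mathbb E[\mathbf1-nD\mid\theta],$$
so that $\|X\|_1\le2n$. We verify the other hypotheses of Lemma B.3. Below, $A$ is any event determined by $\theta$.

*Tameness.* Let $\gamma=\sigma^2/2$ and $\|u\|_\infty\le1/4$, and put $y_i'=y_i/(1+u_i)$. A change of variables, the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/4$, and Jensen's inequality give
$$\mathbb E\pi_{y'}(A)=\mathbb E\Big[1_A\prod_i(1+u_i)\exp(-u_iy_i)\Big]\ge\mathbb P(A)\exp\big(\langle u,\mathbb E[X\mid A]\rangle-\|u\|_2^2\big).$$
By (1), $\chi^2(P_{y'}\|P_y)\le4\sum_iD_iu_i^2$. Since $nD=\mathbb E[y\mid D]$ and $n\ge8C_\gamma N/\gamma$,
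$$\mathbb E\exp\Big(\frac{4C_\gamma N}\gamma\sum_iD_iu_i^2\Big)\le\mathbb E\exp\Big(\frac12\sum_iy_iu_i^2\Big)\le\exp(\|u\|_2^2).$$
Lemma B.1(i) and Hölder's inequality now give
$$\mathbb E\pi_{y'}(A)\le\mathbb P(A)^{1-\gamma}\exp(C_\gamma b^2+\gamma\|u\|_2^2).$$
Combining the two bounds,
$$\langle u,\mathbb E[X\mid A]\rangle\le2\|u\|_2^2+\gamma\log\frac1{\mathbb P(A)}+C_\gamma b^2 .$$
Taking $u=\sigma v/2$ shows that $X/\sigma$ is $(C_\gamma b^2/\gamma)$-tame.

*No coordinate is close to one.* Weighting the law of $D$ by $nD_i$ gives the law of $(1-\tau)D+\tau\mathbf1_{\{i\}}$, where $\tau\sim\mathrm{Beta}(1,n)$ is independent of $D$. We have $\mathbb E(1-\tau)^{4N}=n/(n+4N)\ge1/2$. Lemma B.1(ii) therefore gives
$$\mathbb E[y_i1_A]\ge6\alpha\,\mathbb P(A)-\delta'.$$
For $A=\{X_i>1-3\alpha\}$, the left side is at most $3\alpha\mathbb P(A)$. Thus $\mathbb P(A)\le\delta'/(3\alpha)$.

*Few coordinates exceed $\sigma$.* Let $s=\sigma/4$, and choose an integer $j$, depending only on $b$, with $3\alpha\exp(js^2/2)\ge1/s$. Fix a set $I$ of $j$ indices. Write $y_I$ and $D_I$ for sums over $I$, and let $E=\{nD_I\le(1-s)j\}$.

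Let $y^+$ be $y$ with its coordinates in $I$ multiplied by $1+s$. By a change of variables,
$$\mathbb P(A)=\mathbb E\big[(1+s)^j\exp(-sy_I)\,\pi_{y^+}(A)\big].$$
On $E\cap\{\|y\|_1\le n\}$, the factor in front of $\pi_{y^+}(A)$ is at least $\exp(js^2/2)$. On the same event $P_{y^+}\ge\exp(-j/n)P_y$. Since $n\ge8jN$, Lemma B.1(ii) gives $\pi_{y^+}(A)\ge6\alpha\pi_y(A)-\delta'$ there.

The event $\{\|y\|_1\le n\}$ is independent of $(D,\theta)$ and has probability at least $1/2$. Hence
$$\mathbb P(A)\ge\exp(js^2/2)\big(3\alpha\,\mathbb P(E\cap A)-\delta'\big),$$
so $\mathbb P(E\cap A)\le s\mathbb P(A)+\delta'/(3\alpha)$. It follows that
$$\mathbb E\Big[1_A\sum_{i\in I}X_i\Big]=\mathbb E[(j-nD_I)1_A]\le j\Big(\frac\sigma2\mathbb P(A)+\frac{\delta'}{3\alpha}\Big).$$
Taking $A=\{X_i>\sigma\text{ for all }i\in I\}$ gives $\mathbb P(A)\le C\delta'$.

*Conclusion.* By a union bound over $i$ and $I$, the exceptional events have total probability at most $Cn^j\delta'$. This is at most $Ce$ once the exponent in the assumption on $\delta$ is at least $j$. So Lemma B.3 applies, with $k$ depending only on $b$.

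Accuracy gives $\mathbb E\langle y,a(\theta)\rangle\le-G+ne$. Therefore
$$R+G-ne\le\mathbb E\langle X,a(\theta)\rangle\le\Big(1-\frac\alpha2\Big)R+\frac\alpha2G+Cne,$$
and $G\le Cne$. ∎

#### Step 3: Construction of the learner

Let $p=\min\{\exp(-1/\sigma),\alpha\sigma\}$, and group the $n$ points into pairs. Independently in each pair, drop the first point with probability $p$, the second with probability $p$, and neither otherwise.

Let $d\in\{0,1\}^n$ indicate the dropped points, and draw $\theta\sim\pi_{\mathbf1-d}$. With the points still fixed, put $X=\mathbb E[d\mid\theta]-p\mathbf1$.

For $\|v\|_\infty\le1$, independence of the pairs gives
$$\mathbb E\exp\frac{\langle v,d-p\mathbf1\rangle}\sigma\le\exp\Big(p\sum_i\big(\exp(v_i/\sigma)-1-v_i/\sigma\big)\Big)\le\exp(\|v\|_2^2).$$
Restricting to an event and using Jensen's inequality shows that $X/\sigma$ is $0$-tame.

Adding back one dropped point is covered by Lemma B.1(ii), with $\tau\le2/n$. Comparing with the outcome in which its pair is kept whole gives
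$$\mathbb P(A)\ge(1-2p)\big(6\alpha\,\mathbb P(A\mid d_i=1)-\delta'\big).$$
Thus $\mathbb E[d_i1_A]\le\frac\sigma3(\mathbb P(A)+\delta')$. Taking $A=\{X_i>\sigma\}$ gives $\mathbb P(X_i>\sigma)\le\delta'$. After a union bound, Lemma B.3 applies.

Accuracy gives $\mathbb E\langle\mathbf1-d,a(\theta)\rangle\le ne$. Using also Lemma B.4,
$$(1-p)R-ne\le\mathbb E\langle X,a(\theta)\rangle\le(1-\alpha/2)R+Cne .$$
Since $p\le\alpha/4$, we obtain $R\le Cne$, and then
$$\mathbb E\langle d,l(\theta)\rangle-p\langle\mathbf1,l^*\rangle=pR+\mathbb E\langle X,a(\theta)\rangle\le Cne.\tag{3}$$

Now draw $z_1,\dots,z_n$ independently from any distribution $P$. The learner runs the procedure above conditioned on $d_1=1$, and returns its output $\hat\theta$.

Given $d_i=1$, the model $\theta$ is independent of $z_i$ and, by symmetry, has the law of $\hat\theta$. Thus $\mathbb E\langle d,l(\theta)\rangle=np\,\mathbb E\mathcal L_P(\hat\theta)$. Also $\mathbb E\langle\mathbf1,l^*\rangle\le n\Phi(P)$. Averaging (3) gives
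$$\mathbb E\mathcal L_P(\hat\theta)-\Phi(P)\le Ce/p .$$
Since $p$ depends only on $b$ and $n\le CN$, this proves the first claim. For a pure algorithm, take $\kappa=1/\epsilon$ and use $\epsilon/r\le1+\epsilon^2/r^2$. ∎

### B.3 Proof of Theorem 3

Set
$$m_0=\frac{256(1+\epsilon)}{e^2}+\frac{8T_f}e,\quad T=\max\{T_r,\lceil m_0/r\rceil\},\quad n=64T,\quad m=\Big\lfloor\frac{rn}{1-r}\Big\rfloor,$$
and $\lambda=T/n=1/64$. Then $m_0\le m\le n$.

**The learner.** Given samples from $P$, generate the Pólya urn
$$\xi_{k+1}\sim\frac{nP+S_k}{n+k},\qquad S_k=\sum_{i\le k}\delta_{\xi_i}.$$
The sequence is exchangeable (Blackwell and MacQueen, 1973). Its first $n+m$ terms require at most $128T$ samples.

Let $\mathcal D_r=S_n/n$. Fix $z_0\in\mathcal Z$, and let $\mathcal D_f$ be the normalization of
$$S_{n+m}-S_n+\Big(\frac{rn}{1-r}-m\Big)\delta_{z_0}.$$
Then $\xi_1,\dots,\xi_{n+m}$ have equal weights in $\mathcal D$. The learner returns $\theta\sim\mathcal U(\mathcal D_r,\mathcal D_f)$.

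Write $p=\mathbb E\mathcal L_P(\theta)$. Let $s$ and $f$ be the expected average losses of $\theta$ on the first $n$ and the last $m$ points.

**The forget points act as a test set.** Fix $\xi_1,\dots,\xi_n$ and a model. Its average loss on the next $m$ points has mean $(\mathcal L_P+\mathcal L_{\mathcal D_r})/2$. In the Doob martingale of the total loss, the $i$-th increment lies in an interval of length $1+(m-i)/(2n+i)\le3/2$. By the Azuma–Hoeffding inequality, the average falls short of its mean by more than $t$ with probability at most $\exp(-8mt^2/9)$.

This bound applies to a model drawn from $\pi_{\mathcal D_r}$, which is conditionally independent of the last $m$ points. The certificate, applied conditionally on all the points, transfers it to $\theta$ as $\exp(\epsilon-8mt^2/9)+\delta$. Capping at one and integrating over $t\in[0,1]$ gives
$$f\ge\frac{p+s}2-\frac32\sqrt{\frac{1+\epsilon}m}-\delta .$$

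**Unread points are exchangeable.** Generate the algorithm's samples by drawing positions, independently of the urn. Complete the drawn retain positions to a set $V\subset\{1,\dots,n\}$ of size $T$.

Conditionally on the drawn positions, the algorithm's input is unchanged by permuting the retain points outside $V$ together with the undrawn forget points. All these points therefore have the same conditional expected loss.

Let $v$ and $u$ be the expected average losses on $V$ and on the other retain positions. Then $s=\lambda v+(1-\lambda)u$ and $f\le u+T_f/m$. Put $\eta=\frac32\sqrt{(1+\epsilon)/m}+\delta+T_f/m$. We obtain $u\ge(p+s)/2-\eta$, and hence
$$(1+\lambda)(p-s)\le2\lambda(p-v)+2\eta.\tag{4}$$

**Read points cannot be overfitted much.** Let $K_\rho$ be independent of the urn, with
$$\mathbb P(K_\rho=k)=\binom{n+k-1}k(1-\rho)^n\rho^k.$$
It has mean $n\rho/(1-\rho)$ and variance $n\rho/(1-\rho)^2$. By the Dirichlet–multinomial formula, the counts $S_{K_\rho}(z)$ are independent, with generating functions
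$$\Big(\frac{1-\rho}{1-\rho x}\Big)^{nP(z)}=\exp\Big(nP(z)\sum_{j\ge1}\frac{\rho^j}j(x^j-1)\Big).$$
We have $65^{-j}/j\le2^{-4j}/(4j)$ for all $j\ge1$. Therefore $S_{K_{1/2}}$ has the law of $4S_{K_{1/65}}$ plus an independent random measure, whose mean is $(n-4T)P$. By concavity of $\Phi$,
$$\mathbb E\Phi(S_{K_{1/2}})\le\mathbb E\Phi\big(4S_{K_{1/65}}+(n-4T)P\big).$$
Adding mass $t$ changes $\Phi$ by at most $t$, and $\mathbb E|K_{1/2}-n|+4\mathbb E|K_{1/65}-T|\le2\sqrt n$. Thus
$$\mathbb E\Phi(S_n)\le\mathbb E\Phi\big(4S_T+(n-4T)P\big)+2\sqrt n .$$
By accuracy, the left side is at least $n(s-e)$. The measure $\sum_{i\in V}\delta_{\xi_i}$ has the law of $S_T$, so evaluating at $\theta$ bounds the expectation on the right by $4Tv+(n-4T)p$. Consequently,
$$4\lambda(p-v)\le p-s+e+2/\sqrt n.\tag{5}$$

Inequalities (4) and (5) give $p-s\le e+2/\sqrt n+4\eta$. Also $s\le\mathbb E\Phi(S_n/n)+e\le\Phi(P)+e$. Hence
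$$p-\Phi(P)\le2e+4\delta+8\sqrt{\frac{1+\epsilon}m}+\frac{4T_f}m\le3e+4\delta .\qquad∎$$

## C. Useful Lemmas

In this section $C$ is universal, and $y,y'$ are independent vectors of independent standard exponentials. Call $X$ a *Bernstein vector* if
$$\mathbb E\exp\langle v,X\rangle\le\exp(\|v\|_2^2)\qquad\text{whenever }\|v\|_\infty\le1 .$$
For example, $(\mathbf1-y)/2$ is a Bernstein vector.

For a set $U$, let $\gamma_2(U)=\inf\sup_{u\in U}\sum_{k\ge0}2^{k/2}\operatorname{diam}_2A_k(u)$. The infimum is over nested partitions, starting with $\{U\}$ and having at most $2^{2^k}$ cells at level $k$. Here $A_k(u)$ is the cell containing $u$.

We use two published results, for finite sets $K\subset\mathbb R^n$.

**Fact 1** (Bednorz and Latała, 2014, Theorem 1.1 and inequality (1)). *Let $\beta=\mathbb E\max_{a\in K}\langle\varepsilon,a\rangle$, where $\varepsilon$ has independent uniform signs. Then $K\subset U+V$, with $\gamma_2(U)\le C\beta$ and $\sup_{v\in V}\|v\|_1\le C\beta$.*

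**Fact 2** (Talagrand, 1994; Talagrand, 2021, Chapters 4 and 8). *Every Bernstein vector $X$ satisfies $\mathbb E\max_{a\in K}\langle X,a\rangle\le C\,\mathbb E\max_{a\in K}\langle y-y',a\rangle$.*

Fact 2 combines the chaining upper bound for mixed Gaussian and exponential tails with the matching lower bound for symmetric exponentials.

Data weights cannot be negative, so we need to compare with the one-sided vector $\mathbf1-y$.

**Lemma C.1.** *If $K$ is finite and contains $0$, and $X\le1$ is a Bernstein vector, then*
$$\mathbb E\max_{a\in K}\langle X,a\rangle\le CW,\qquad\text{where } W=\mathbb E\max_{a\in K}\langle\mathbf1-y,a\rangle .$$

*Proof.* The signs $\varepsilon_i=\operatorname{sign}(\log2-y_i)$ are uniform, and $\mathbb E[1-y_i\mid\varepsilon_i]=\varepsilon_i\log2$. Hence $\beta\le W/\log2$. Use Fact 1 to write $a=u_a+v_a$, and translate the two parts so that $u_0=0$.

*Chaining.* Choose a point in each cell of a near-optimal sequence of partitions, with $0$ at the root. This writes $u_a=\sum_{k\ge1}\Delta_k(a)$, where $\Delta_k$ takes at most $2^{2^k}$ values and $\sum_k2^{k/2}\|\Delta_k(a)\|_2\le CW$.

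Move to $v_a$ the coordinates of $\Delta_k(a)$ whose absolute value exceeds $t_k=2^{-k/2}\|\Delta_k(a)\|_2$. They have $\ell_1$ norm at most $2^{k/2}\|\Delta_k(a)\|_2$, so we still have $\|v_a\|_1\le CW$. For the remaining increment $\Delta_k'(a)$ and any Bernstein vector $Z$, Markov's inequality gives
$$\mathbb P\big(|\langle Z,\Delta_k'(a)\rangle|>(1+s)2^kt_k\big)\le2\exp(-s2^k).$$
For $s\ge1$, the union over all levels and values has probability at most $C\exp(-s)$. Integrating, the modified $u_a$ satisfy
$$\mathbb E\max_a|\langle Z,u_a\rangle|\le CW.\tag{6}$$

*The negative parts.* Write $v_a=v_a^+-v_a^-$. Let $\hat a$ maximize $\langle y,v_a^-\rangle$, with ties broken in a fixed order.

If $v_{a,i}^+>0$, increasing $y_i$ leaves the score of $a$ unchanged and can only increase the other scores. So $1_{\{\hat a=a\}}$ is non-increasing in $y_i$, and $\mathbb E[y_i1_{\{\hat a=a\}}]\le\mathbb P(\hat a=a)$. Summing over $a$ and $i$ gives $\mathbb E\langle y,v_{\hat a}^+\rangle\le CW$.

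Now use the identity
$$\langle y,v_{\hat a}^-\rangle=\langle\mathbf1-y,\hat a\rangle-\langle\mathbf1-y,u_{\hat a}\rangle-\langle\mathbf1,v_{\hat a}\rangle+\langle y,v_{\hat a}^+\rangle .$$
Together with (6), it gives $\mathbb E\max_a\langle y,v_a^-\rangle\le CW$. Since $y'\ge0$, Fact 2 yields $\mathbb E\max_a\langle-X,v_a^-\rangle\le CW$.

Finally, $X\le1$ gives $\langle X,v_a^+\rangle\le CW$. Add these two bounds to (6) with $Z=X$. ∎

**Lemma C.2.** *Let $\mathcal A\subset\mathbb R^n$ be compact and contain $0$, with $\langle\mathbf1,\cdot\rangle\ge0$ on $\mathcal A$. Put $G=-\mathbb E\min_{a\in\mathcal A}\langle y,a\rangle$. On a finite probability space, let $a$ take values in $\mathcal A$, and let $X\le1$ be centered and $1$-tame. Then, for a universal $C_0$,*
$$\mathbb E\langle X,a\rangle\le C_0\big(\mathbb E\langle\mathbf1,a\rangle+G\big).$$

*Proof.* Let $\|v\|_\infty\le1$. If $\|v\|_2\ge1$, integrating (2) gives $\mathbb E\exp(\langle v,X\rangle/2)\le\exp(C\|v\|_2^2)$.

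If $0<\|v\|_2<1$, apply (2) to $\pm v/\|v\|_2$. The centered variable $\langle v,X\rangle/\|v\|_2$ exceeds $2+s$ in absolute value with probability at most $2\exp(-s)$. Expanding the exponential gives the same bound. By Jensen's inequality, $X/C$ is a Bernstein vector for some $C\ge1$.

We now tensorize, following Liu (2025). Put $R=\mathbb E\langle\mathbf1,a\rangle$ and fix $\eta>0$. Let $K_M$ consist of the $M$-tuples whose entries are $0$ or values of $a$, and which satisfy $\sum_j\langle\mathbf1,a_j\rangle\le M(R+\eta)$. For this set, the quantity $W$ of Lemma C.1 is at most $M(R+\eta+G)$.

Take independent copies $(X_j,a_j)$ of $(X,a)$. The concatenation of the $X_j/C$ is a Bernstein vector bounded above by one. Since $0\in K_M$, Lemma C.1 gives
$$\mathbb E\Big[1_{\{(a_j)\in K_M\}}\frac1M\sum_j\langle X_j,a_j\rangle\Big]\le C(R+\eta+G).$$
By the law of large numbers, the left side tends to $\mathbb E\langle X,a\rangle$ as $M\to\infty$. Then let $\eta\to0$. ∎

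**Lemma C.3.** *On a finite probability space, let $Y\le1$ be $k$-tame. Then $Y=Y'+Y''$, where $Y'/4$ is centered, $1$-tame and at most $1$, and*
$$Y''\le1,\qquad\mathbb E\|Y''\|_2^2\le C(1+k)^2,\qquad\|Y''\|_1\le2\max\|Y\|_1 .$$

*Proof.* For a partition of the space, let $m$ be the conditional mean of $Y$ on the current cell, and let $\Lambda$ be minus the logarithm of that cell's probability. Tameness gives $\mathsf h(m)\le\Lambda+k$. Choose the partition that maximizes $\mathbb E[\mathsf h(m)-2\Lambda]$. Set
$$I=\{i:m_i<-1\},\qquad Y'=(Y-m)1_{I^c},\qquad Y''=m1_{I^c}+Y1_I .$$
Then $Y'$ is centered, $Y'\le2$, $Y''\le1$, and the $\ell_1$ bound holds.

*Tameness.* Refine the partition by an event $A$, and let $m'$ be the new conditional mean. The entropy $\mathbb E\Lambda$ increases by at most $\mathbb P(A)(1+\log(1/\mathbb P(A)))$.

For $|s|\le1$, comparing derivatives gives
$$\phi(s+t)-\phi(s)-\phi'(s)t\ge\phi(t)/2.$$
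For other $s$, the left side is nonnegative. Apply this with $s=m_i$ and $t=m_i'-m_i$. The linear terms have mean zero, so $\mathbb E\mathsf h(m)$ increases by at least
$$\tfrac12\mathbb E\,\mathsf h\big((m'-m)1_{I^c}\big)\ge\tfrac12\mathbb P(A)\,\mathsf h(\mathbb E[Y'\mid A]).$$
By maximality, $\mathsf h(\mathbb E[Y'\mid A])\le4(1+\log(1/\mathbb P(A)))$. By convexity, $Y'/4$ is $1$-tame.

*Second moment.* Suppose that the cells with $\Lambda>s$ have total probability $q>0$. They contribute at most $q(k-s)$ to the objective. After merging them, they would contribute at least $-2q\log(1/q)$. Maximality gives $q\le\exp((k-s)/2)$, so $\mathbb E\Lambda^2\le C(1+k)^2$.

On each cell,
$$\|m1_{I^c}\|_2^2+|I|\le4\mathsf h(m)\le4(\Lambda+k),\qquad\|Y1_I\|_2\le2|I|+\langle-\mathbf1_I,Y\rangle,$$
where the second bound uses $Y\le1$. By (2), conditionally on the cell, $\langle-\mathbf1_I,Y\rangle$ exceeds $|I|+\Lambda+k+s$ with probability at most $\exp(-s)$. Therefore
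$$\mathbb E\|Y''\|_2^2\le C\,\mathbb E(1+\Lambda+k)^2\le C(1+k)^2 .\qquad∎$$
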